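# On the efficiency of the Mahalanobis-distance based penalized empirical likelihood test for a normal mean

Claude

*Autonomous unpublished manuscript*

We ask how much power the penalized empirical likelihood (PEL) test of Bartolucci (2007) can lose through a poor choice of its penalty factor. Suppose that the $n$ observations are normal, of dimension $p<n$, and that the test has exactly a given size. We show that its power at noncentrality $\Delta$ is at least the power of Hotelling's test at $(2\sqrt2/\pi)\Delta$, up to an error that vanishes as $n\to\infty$, uniformly in $p$, $\Delta$ and the penalty. The constant $2\sqrt2/\pi=.9003\ldots$ is sharp. The same bound holds for every test that compares projected means with a convex, permutation invariant measure of scale.

KEYWORDS AND PHRASES: Asymptotic relative efficiency, Conic intrinsic volumes, Empirical likelihood, High dimension, Hotelling's test.

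## 1. INTRODUCTION

The empirical likelihood (EL) of Owen (1988) yields a test for a population mean that needs no parametric model. Its null distribution when the dimension $p$ grows with the sample size $n$ was obtained by Hjort, McKeague and Van Keilegom (2009) and by Chen, Peng and Qin (2009). Shen and Xu (2026) have recently reached $p=o((n/\log n)^{2/3})$ for sub-Gaussian data.

For larger $p$, the true mean may lie outside the convex hull of the sample (Tsao (2004)). One remedy is to add artificial observations. It was analyzed for $p$ comparable to $n$ by Chen, Pan, Yang and Zhou (2015) and by Cui, Li, Yang and Zhou (2020). Another is the penalized EL (PEL) of Bartolucci (2007), which replaces the mean constraint by $\lambda$ times a squared Mahalanobis distance. Lahiri and Mukhopadhyay (2012a) found the null limit of the PEL ratio statistic for $\lambda$ of order $n/p$, under conditions that force $p=o(n)$. Lahiri and Mukhopadhyay (2012b) treated a componentwise penalty.

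The factor $\lambda$ is chosen by the user, and null limit theorems do not say what is at stake in this choice. As $\lambda\downarrow0$, the PEL test becomes Hotelling's test. As $\lambda\uparrow\infty$, it becomes the standard EL test or, when the hull is too small for that, a test based on the distance to the hull. Such a test depends on the extreme observations, and one might expect it to be poor. *Our question is how much power can be lost, relative to Hotelling's test, with the worst penalty in the worst dimension.*

We answer it for normal data and exact critical values. In this setting Hotelling's test is the best affine invariant test, so the comparison measures the full cost of using the PEL. Let $\Delta$ be the noncentrality parameter. We prove that the power of the PEL test at $\Delta$ is, up to a uniformly vanishing error, at least the power of Hotelling's test at $\rho_*\Delta$, where

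$$\rho_*=2\sqrt2/\pi=.9003\ldots$$

The bound covers all $1\le p<n$ and all $\lambda>0$. It is attained in the limit when $p/n\to1/2$ and $\lambda/n\to\infty$. Asymptotically nothing is lost if $\lambda=o(n)$, or if $p/n$ tends to $0$ or $1$.

The logarithmic form of the likelihood plays no role in the lower bound. We prove it for a class of tests defined only by convexity and symmetry. The worst member of this class, asymptotically, is the test that rejects when the hypothesized mean is outside the convex hull. The result resembles the bound of Hodges and Lehmann (1956), but here the distribution is fixed and the infimum is over tests and dimensions. We are not aware of an earlier bound of this kind.

The proof uses conic integral geometry, in the form developed by Amelunxen, Lotz, McCoy and Tropp (2014), McCoy and Tropp (2014), Goldstein, Nourdin and Peccati (2017) and Kabluchko (2026a). Candès and Sur (2020) used the same geometry to locate the threshold for separability of Gaussian data. The new ingredient is a sharp inequality for permutation invariant cones.

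Section 2 defines the class of tests and shows that it contains the PEL test. Section 3 states the results, and Section 4 illustrates them numerically. The proofs are in Section 5.

## 2. FORMULATION OF THE TESTS

Let $X_1,\dots,X_n$ be random vectors in $\mathbb R^p$ with common mean $\mu$. After a translation, the hypothesis is $H_0:\mu=0$. Write $\bar X$ for the sample mean and $S_n=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)'$, assumed nonsingular. Hotelling's test rejects for large values of

$$T=\bar X'S_n^{-1}\bar X .$$

Let $\mathcal W=\{w\in[0,\infty)^n:\sum_iw_i=n\}$ and $\bar X_w=n^{-1}\sum_iw_iX_i$. For $\lambda\in(0,\infty)$, minus the logarithm of the PEL ratio is

$$\ell_n=\min_{w\in\mathcal W}\Big\{-\sum_{i=1}^n\log w_i+\lambda\bar X_w'S_n^{-1}\bar X_w\Big\}. \tag{2.1}$$

The PEL test rejects when $\ell_n>x$, for a critical value $x>0$.

Put $\mathbf e=n^{-1/2}(1,\dots,1)'$ and $\mathcal H=\mathbf e^\perp\subset\mathbb R^n$. Let $m=\sqrt n\bar X$, and let $Y$ be the $n\times p$ matrix with rows $(X_i-\bar X)'$. For $t\in\mathbb R^p$, the vector of projections $(X_i't)_{i\le n}$ equals $(m't)\mathbf e+Yt$, with $Yt\in\mathcal H$.

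A *convex scale* is a convex, positively homogeneous function $\gamma:\mathcal H\to[0,\infty)$ that is positive off the origin and invariant under permutations of the coordinates. The corresponding *convex-scale test* rejects $H_0$ when

$$m't>\gamma(Yt)\quad\text{for some }t\in\mathbb R^p. \tag{2.2}$$

This is a union-intersection test in the sense of Roy (1953), with the critical value absorbed in $\gamma$. Multiples of the Euclidean norm give Hotelling's test. Multiples of the mean absolute deviation, the range and Gini's mean difference are other examples. For

$$\gamma_0(v)=\sqrt n\,\max_i(-v_i),$$

the test rejects exactly when $0$ is outside the convex hull of the sample.

The PEL test is also of the form (2.2). Since $Y'Y=nS_n$,

$$\lambda\bar X_w'S_n^{-1}\bar X_w=\max_t\Big\{\sqrt n\,m't+w'Yt-\frac n{4\lambda}\|Yt\|^2\Big\}.$$

As $\mathcal W$ is compact and convex, the minimax theorem gives

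$$\ell_n=\sup_t\{\sqrt n\,m't-\Lambda(Yt)\},\qquad \Lambda(v)=\max_{w\in\mathcal W}\Big\{\sum_i\log w_i-w'v\Big\}+\frac n{4\lambda}\|v\|^2. \tag{2.3}$$

The function $\Lambda$ is convex, permutation invariant and free of the data. The last property is where the Mahalanobis form of the penalty is used. Rescaling $t$ shows that $\{\ell_n>x\}$ is the event (2.2) for

$$\gamma_{\lambda,x}(v)=n^{-1/2}\inf_{s>0}s\{x+\Lambda(v/s)\}. \tag{2.4}$$

This function is positively homogeneous, and it is convex because $s\Lambda(v/s)$ is jointly convex. It also satisfies

$$\gamma_{\lambda,x}(v)\ge\sqrt{x/\lambda}\,\|v\|,\qquad \gamma_{\lambda,x}(v)\ge(1-e^{-x/n})\gamma_0(v). \tag{2.5}$$

For the first bound, take $w_i\equiv1$ in (2.3). For the second, give each coordinate the weight $e^{-x/n}$ and add the remaining weight to a coordinate where $v_i$ is smallest. Thus $\gamma_{\lambda,x}$ is a convex scale. The same computation with $\lambda=\infty$ covers the standard EL test with a finite critical value.

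## 3. MAIN RESULTS

### 3.1 Conditions

Fix $\alpha\in(0,1)$. The quantities $p$, $\mu$, $\Sigma$, $\lambda$ and $\gamma$ may all depend on $n$.

**Conditions:**

(C.1) $X_1,\dots,X_n$ are independent $N_p(\mu,\Sigma)$ vectors, $\Sigma$ is nonsingular, and $1\le p<n$.

(C.2) The test is a convex-scale test whose rejection probability under $H_0$ is $\alpha$.

Normality is used throughout, and we make no claim for other distributions. There is no condition on the growth of $p$ or on the eigenvalues of $\Sigma$.

The PEL test meets (C.2) for every $\lambda\in(0,\infty)$ with a suitable $x>0$. Indeed, given $Y$ and $m/\|m\|$, (2.3) shows that $\ell_n$ is a convex function of $\|m\|$. By (2.1) it vanishes only at $m=0$, so it is strictly increasing. Hence $\ell_n$ has a continuous distribution. By linear invariance, its null distribution depends only on $(n,p,\lambda)$, so $x$ can be found by simulating standard normal samples. We always use this exact critical value.

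### 3.2 The main results

Let $\Delta=n\mu'\Sigma^{-1}\mu$, and let $\beta_H(\Delta)$ be the power of Hotelling's test of size $\alpha$. The first result holds for every $n$. It says that a convex-scale test is Hotelling's test with a random critical value.

**Theorem 1.** *Assume (C.1) and let $\gamma$ be a convex scale. There is a positive statistic $\Theta$, independent of $T$ and with a law depending only on $(n,p,\gamma)$, such that the test (2.2) rejects if and only if $T>\Theta$. The power of the test is a nondecreasing function $\beta_\gamma(\Delta)$ of $\Delta$. Under (C.2),*

$$\alpha\le\beta_\gamma(\Delta)\le\beta_H(\Delta).$$

In particular, the PEL test is unbiased under (C.1), whatever the penalty. The upper bound is the classical optimality of Hotelling's test among invariant tests (cf. Lehmann and Romano (2005)). Our main result limits the harm that the noise in $\Theta$ can do.

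**Theorem 2.** *There is a sequence $\epsilon_n\to0$, depending only on $\alpha$, such that under (C.1) and (C.2),*

$$\beta_\gamma(\Delta)\ \ge\ \beta_H\Big(\frac{2\sqrt2}{\pi}\,\Delta\Big)-\epsilon_n\qquad\text{for all }\Delta\ge0 .$$

*In particular, this holds for the PEL test of size $\alpha$, for every $p<n$ and every $\lambda\in(0,\infty)$.*

The last result gives regimes in which each of the two bounds is attained.

**Theorem 3.** *Assume (C.1) and (C.2), and let $n\to\infty$.*

*(i) If $\min(p,n-p)/n\to0$, then $\sup_\Delta|\beta_\gamma(\Delta)-\beta_H(\Delta)|\to0$.*

*(ii) For the PEL test with $\lambda/n\to0$, the same conclusion holds for any $p<n$.*

*(iii) For the PEL test with $p/n\to1/2$ and $\lambda/n\to\infty$, we have $\sup_\Delta|\beta_\gamma(\Delta)-\beta_H(\rho_*\Delta)|\to0$. Hence the constant in Theorem 2 cannot be increased, even for PEL tests.*

The penalty $\lambda\asymp n/p$ with $p\to\infty$, used by Lahiri and Mukhopadhyay (2012a), falls under (ii). The worst case (iii) combines a heavy penalty with the dimension at which the standard EL breaks down.

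The constant has a geometric origin. Let $K\subset\mathbb R^n$ be a closed convex cone with metric projection $\Pi_K$, and let $g\sim N(0,I_n)$. The conic intrinsic volumes of $K$ form the law of a random variable $V_K\in\{0,\dots,n\}$. This law is characterized by the fact that $\|\Pi_Kg\|^2$ is distributed as a chi-squared variable with $V_K$ degrees of freedom. Put

$$\delta=EV_K,\quad \tau^2=\operatorname{Var}V_K,\quad \nu=\|E\Pi_Kg\|,\quad q=\frac{\delta(n-\delta)}n,\quad \rho(K)=\frac{\sqrt2\,\nu^2}{\tau\sqrt q}.$$

A convex scale defines the permutation invariant cone

$$K_\gamma=\{a\mathbf e+v:\ v\in\mathcal H,\ a\ge\gamma(v)\}.$$

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Under (C.1) and (C.2), when $\min(p,n-p)\to\infty$, we shall show that, uniformly in $\Delta$,

$$\beta_\gamma(\Delta)=\Phi\big(\rho(K_\gamma)\tilde\Delta-z_\alpha\big)+o(1),\qquad \tilde\Delta=\Delta\Big(\frac{n-p}{2np}\Big)^{1/2}. \tag{3.1}$$

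For Hotelling's test the same formula holds with $1$ in place of $\rho(K_\gamma)$ (cf. Bai and Saranadasa (1996)). We shall also show that, for $n\ge3$ and an absolute constant $C$, every permutation invariant closed convex cone satisfies

$$\tau\sqrt q\le\frac\pi2\,(\nu^2+C\log\log n). \tag{3.2}$$

The cone $K_{\gamma_0}$ is the nonnegative orthant. It has $\tau^2=q=n/4$ and $\nu^2=n/(2\pi)$, so $\rho(K_{\gamma_0})=\rho_*$ and the factor $\pi/2$ is sharp.

The closest earlier inequalities concern arbitrary cones. Goldstein et al. (2017) proved $\tau^2\le2\nu^2$. Kabluchko (2026a) proved further comparisons, one of which gives $q\le\frac32\tau^2+O(1)$ for permutation invariant cones. These two bounds together yield $3^{-1/2}$ in place of $\rho_*$. Kabluchko (2026b) showed that circular cones, which correspond to Hotelling's test, maximize each of $\tau$ and $\nu$ for given $\delta$.

## 4. NUMERICAL ILLUSTRATION

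Table 1 is computed from the limiting formula (3.1), not by simulation.

*Table 1. Limiting power at level .05 for normal data, when $\min(p,n-p)\to\infty$*

| Power of Hotelling's test | .200 | .500 | .800 | .950 |
|---|---|---|---|---|
| Lower bound for all convex-scale tests | .178 | .435 | .724 | .906 |

At this level, the largest limiting difference in power is about $.079$. In the limit, an increase of $11.1\%$ in $\Delta$ always makes up for the loss.

## 5. PROOFS

Let $Z$ be standard normal, with density $\phi$. Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials, and write $f_k=Ef(Z)h_k(Z)$. Functions of a real variable act on vectors coordinatewise. The letters $c$ and $C$, without subscripts, denote positive constants depending at most on $\alpha$.

We use the following facts about a closed convex cone $K$ and its polar $K^\circ$. First, $\Pi_K+\Pi_{K^\circ}$ is the identity, $\nabla\|\Pi_K\|^2=2\Pi_K$, and $V_{K^\circ}$ has the law of $n-V_K$. By McCoy and Tropp (2014, Propositions 4.3, 4.4 and Theorem 4.5),

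$$\delta=E\|\Pi_Kg\|^2,\qquad \tau^2=\operatorname{Var}\|\Pi_Kg\|^2-2\delta\le2\min(\delta,n-\delta)\le4q. \tag{5.1}$$

Second, if $K$ is not a subspace and $L$ is a uniformly distributed $p$-dimensional subspace of $\mathbb R^n$, then

$$P(V_K>n-p)\le P(L\cap K\ne\{0\})\le P(V_K\ge n-p). \tag{5.2}$$

This is the Crofton formula combined with the interlacing inequality of Amelunxen et al. (2014, Section 5).

Third, $(V_K-\delta)/\tau\to^dN(0,1)$ along any sequence of cones with $\tau\to\infty$ (Kabluchko (2026a, Theorem 1.1)). We need only the case $\tau^2\asymp q\to\infty$, which is Theorem 1.1 of Goldstein et al. (2017) applied to $K$ or $K^\circ$.

**Proposition 1.** *For a measurable $f:\mathbb R\to[0,1]$, put $\sigma^2=f_0(1-f_0)$ and*

$$A=\sigma^2-\sum_{k\ge1}\frac{f_k^2}{k+1},\qquad B=\frac{\sigma^2}2-\sum_{k\ge1}\frac{f_k^2}{k+2}.$$

*Then $16\sigma^2B\le\pi^2A^2$.*

*Proof.* Since $f^2\le f$, we have $\sum_{k\ge1}f_k^2\le\sigma^2$. Therefore

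$$\sigma^2/2\le A\le\sigma^2,\qquad \sigma^2/6\le B\le\sigma^2/2. \tag{5.3}$$

We may assume $\sigma>0$. For $b>0$, let

$$c_k=\frac b{k+1}-\frac4{k+2},\qquad Q(f,\tilde f)=\sum_{k\ge1}c_kf_k\tilde f_k.$$

By the inequality between arithmetic and geometric means, it is enough to find one $b>0$ with

$$bA-4B=(b-2)\sigma^2-Q(f,f)\ \ge\ b^2\sigma^2/\pi^2. \tag{5.4}$$

This is immediate when $f_1$ is small. Otherwise $f$ is close to the indicator of a half-line, and we compare the two.

*Step 1: small $f_1$.* Suppose $f_1^2\le.528\,\sigma^2$, and take $b=3$. Then $c_1=1/6$ and $c_k\le0$ for $k\ge2$. The left side of (5.4) is at least $.912\,\sigma^2$, which exceeds $9\sigma^2/\pi^2$.

*Step 2: half-lines.* Let $J$ be the indicator of $(a,\infty)$, so that $J_k=\phi(a)h_{k-1}(a)/\sqrt k$ for $k\ge1$. Mehler's formula gives

$$\phi(a)^2\sum_{i\ge0}t^ih_i(a)^2=\frac{\exp\{-a^2/(1+t)\}}{2\pi\sqrt{1-t^2}}=:\kappa_a(t).$$

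Since $\sum_{k\ge1}J_k^2=\sigma^2(J)$, it follows that

$$\sigma^2(J)=\int_0^1\kappa_a\,dt,\qquad A(J)=\int_0^1t\kappa_a\,dt,\qquad 2B(J)=\int_0^1t^2\kappa_a\,dt.$$

On $(0,1)$, the polynomial $\pi t-2t^2-1$ changes sign once, from negative to positive, and its integral against $\kappa_0$ is zero. As $\kappa_a/\kappa_0$ is nondecreasing, its integral against $\kappa_a$ is nonnegative. This is (5.4) with $b=\pi$, so the proposition holds for $J$.

From now on take

$$b=b(a)=8B(J)/A(J).$$

For $J$ and this $b$, (5.4) is equivalent to the inequality just proved. Also $b(0)=\pi$, and $b(a)$ increases with $|a|$, because $\kappa_{a'}/\kappa_a$ is increasing when $|a'|>|a|$.

We need a second expression for $b$. Let $M_i(z)=\int_0^\infty t^ie^{zt-t^2/2}dt$. Then

$$M_0=\Phi/\phi,\qquad M_1=1+zM_0,\qquad M_i'=M_{i+1}=zM_i+iM_{i-1}\quad(i\ge1).$$

Both $M_{j-1}(z)$ and $M_{j-1}(-z)$ solve $G''-zG'=jG$. Evaluating their Wronskian at $0$ gives, for $j=2,3$,

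$$\phi(z)\{M_j(z)M_{j-1}(-z)+M_{j-1}(z)M_j(-z)\}=(j-1)!. \tag{5.5}$$

Consequently

$$G_j(z):=\sum_{i\ge0}\frac{h_i(z)h_i(a)}{i+j}=\frac{M_{j-1}(z\wedge a)\,M_{j-1}(-(z\vee a))}{(j-1)!}. \tag{5.6}$$

Indeed, the right side solves the differential equation off $a$, and its derivative jumps by $-1/\phi(a)$ at $a$. Integration by parts gives the stated Hermite coefficients. The series converges pointwise because the function has a square integrable derivative.

Now $A(J)=\phi(a)^2G_2(a)$ and $2B(J)=\phi(a)^2G_3(a)$. Hence

$$b(a)=2\eta(a)\eta(-a),\qquad \eta=M_2/M_1.$$

*Step 3: localization.* By Step 1, and replacing $f(z)$ by $f(-z)$ if necessary, assume $f_1>\sqrt{.528}\,\sigma$. Choose $a$ so that $J_0=f_0$. Put $\varepsilon=f-J$ and $U=|Z-a|$. Then $\varepsilon_0=0$, $|\varepsilon|\le1$ and $\varepsilon(z)(z-a)\le0$. Thus

$$d:=E|\varepsilon(Z)|U=-\varepsilon_1=\phi(a)-f_1\ge0 .$$

Since $f$ and $J$ have the same $\sigma$, it remains to prove

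$$Q(\varepsilon,\varepsilon)\le-2Q(J,\varepsilon). \tag{5.7}$$

We have $\sigma^2=\phi(a)^2M_0(a)M_0(-a)$. The product $M_0(a)M_0(-a)$ is even and log-convex, and equals $\pi/2$ at $0$. From $\Phi(.72)\approx.76424$ and $\phi(.72)\approx.30785$, its value at $.72$ exceeds $1.9>1/.528$. Since $\sqrt{.528}\,\sigma<f_1\le\phi(a)$, we obtain

$$|a|<.72,\qquad d\le\phi(0)\big(1-\sqrt{.528\,\pi/2}\big)<.036 .$$

Let $W$ have density proportional to $te^{at-t^2/2}$ on $(0,\infty)$. Then $EW=\eta(a)$ and $\operatorname{Var}W=\eta'(a)$. Put $\omega=\eta'/\eta$. The recursion for $M_i$ gives

$$\omega=\frac2\eta+a-\eta,\qquad \omega'=1-\omega\Big(\eta+\frac2\eta\Big),\qquad \operatorname{Cov}(W,W^2)=\eta+a\eta'.$$

The same two numerical values give $\eta(-.72)\approx.987$, $\eta(.72)\approx1.611$ and $\omega(-.72)\approx.319$. Therefore, on $|a|\le.72$,

$$.98<\eta<1.62,\qquad \pi\le b<3.2,\qquad \omega>.31,\qquad \frac1{\eta(a)}+\frac1{\eta(-a)}<1.65. \tag{5.8}$$

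The first two bounds follow by monotonicity. For the third, $\eta+2/\eta<3.1$, so $\omega'>0$ at any point where $\omega=.31$, and $\omega$ cannot descend to that level. For the fourth, $b\ge\pi$ bounds the sum by $1/\eta+2\eta/\pi$. This is convex in $\eta$ and less than $1.65$ at $.98$ and at $1.62$.

*Step 4: the linear term.* Let $\Gamma=\sum_{k\ge1}c_kJ_kh_k$, shifted by a constant so that $\Gamma(a)=0$. Then

$$Q(J,\varepsilon)=E\varepsilon(Z)\Gamma(Z),\qquad \Gamma'=\phi(a)(bG_2-4G_3).$$

By (5.5) and (5.6), for $y>0$,

$$\Gamma'(a-y)=\frac{2\eta(-a)}{\eta(a)+\eta(-a)}\,E\big[(\eta(a)-W)e^{-yW}\big].$$

Let $W^*$ have the density $t\mapsto E[(W-EW)1(W>t)]/\operatorname{Var}W$. This is the zero-bias transform of Goldstein and Reinert (1997), and $\operatorname{Cov}(W,F(W))=\operatorname{Var}(W)\,EF'(W^*)$ for the smooth functions $F$ used here. Taking $F(t)=t^2$ gives $EW^*=(a+1/\omega)/2<2$. Taking $F(t)=e^{-yt}$ and using Jensen's inequality and (5.8),

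$$2\Gamma'(a-y)=\frac{4\omega(a)}{1/\eta(a)+1/\eta(-a)}\,y\,Ee^{-yW^*}\ge.75\,ye^{-2y}.$$

The same calculation with $-a$ in place of $a$ gives this bound for $2\Gamma'(a+y)$.

Put $N(y)=2+4y+4y^2$. From $e^{2y}\ge1+2y+2y^2$,

$$\int_0^yse^{-2s}ds=\frac{1-(1+2y)e^{-2y}}4\ge\frac{y^2}{N(y)}.$$

Since $\varepsilon$ and $\Gamma$ have opposite signs, it follows that

$$-2Q(J,\varepsilon)\ge.75\,I,\qquad I=E\big[|\varepsilon(Z)|\,U^2/N(U)\big]. \tag{5.9}$$

*Step 5: the quadratic term.* As $b<3.2$, we have $c_1\le4/15$, $c_2\le1/15$ and $c_k\le0$ for $k\ge3$. So only $\varepsilon_1$ and $\varepsilon_2$ need to be bounded.

A measure of mass $s$ with density at most $\phi(0)$ has first absolute moment at least $s^2/(4\phi(0))$ about any point. Hence $E|\varepsilon(Z)|\le2\sqrt{\phi(0)d}<.24$. Next, $N(y)\le2+16y+4y(y-3)_+$. The quantity $EU(U-3)_+$ increases with $|a|$, and at $a=.72$ it is about $.0142$, less than $.015$. By the Cauchy–Schwarz inequality,

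$$\varepsilon_1^2\le I\cdot E|\varepsilon(Z)|N(U)\le(.48+.576+.06)I\le1.12\,I.$$

Since $\varepsilon_0=0$, we have $\sqrt2\,\varepsilon_2=-E|\varepsilon(Z)|U(Z+a)$. Separate the two signs of $Z+a$ and apply the Cauchy–Schwarz inequality. With $N(y)\le4+6y^2$, this gives

$$2\varepsilon_2^2\le I\max_\pm E\big[(4+6U^2)(Z+a)_\pm^2\big].$$

Here $U^2(Z+a)^2=(Z^2-a^2)^2$. The maximum is therefore at most

$$4(1+a^2)+6\Big\{\frac{3-2a^2+a^4}2+\frac8{15}\phi(0)|a|^5\Big\}\le13-2a^2+3a^4+1.28|a|^5<13.1.$$

Thus $Q(\varepsilon,\varepsilon)\le(4.48+6.55)I/15\le.74\,I$. Together with (5.9), this proves (5.7). $\square$

The next proposition reduces a permutation invariant cone to a function of one variable. The underlying idea, that a symmetric proximal map acts almost coordinatewise on a Gaussian vector, is due to Celentano (2021). Hermite expansions of $\tau^2$ for general cones appear in Kabluchko (2026a).

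**Proposition 2.** *Let $K\subset\mathbb R^n$, $n\ge3$, be a permutation invariant closed convex cone. Then $\nu^2\le q$ and (3.2) holds. Along any sequence of such cones with $q\to\infty$,*

$$\nu^2\asymp\tau^2\asymp q,\qquad \liminf\rho(K)\ge\rho_* .$$

*If also $q/n\to0$, then $\rho(K)\to1$.*

*Proof.* Write $\Pi=\Pi_K$, and define

$$\xi(z)=E[(\Pi g)_1\mid g_1=z],\qquad r=E\|\Pi g-\xi(g)\|^2 .$$

The map $\Pi$ is monotone and 1-Lipschitz, so $f=\xi'$ takes values in $[0,1]$. We have $\xi_{k+1}=f_k/\sqrt{k+1}$. Symmetry and the identity $g'\Pi g=\|\Pi g\|^2$ give

$$f_0=\delta/n,\qquad n\xi_0^2=\nu^2,\qquad nE\xi(Z)^2=\delta-r.$$

In the notation of Proposition 1, therefore,

$$n\sigma^2=q,\qquad nA=n\Big(f_0-\sum_{k\ge1}\xi_k^2\Big)=\nu^2+r. \tag{5.10}$$

In particular $\nu^2\le q$, by (5.3).

Let $\psi(z)=E[\|\Pi g\|^2\mid g_1=z]$. Then $\psi'=2\xi$, so

$$\operatorname{Var}\psi(Z)=4\xi_0^2+2f_0^2+4\sum_{k\ge1}\frac{f_k^2}{(k+1)(k+2)}=2f_0+4B-4r/n.$$

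The variable $\|\Pi g\|^2-\sum_i\psi(g_i)$ is uncorrelated with $\sum_i\psi(g_i)$. Its gradient is $2(\Pi g-\xi(g))$, so its variance is at most $4r$ by the Gaussian Poincaré inequality. By (5.1),

$$4nB-4r\le\tau^2\le4nB. \tag{5.11}$$

Proposition 1 now gives $\tau\sqrt q\le\frac\pi2(\nu^2+r)$. We bound $r$ in two ways.

Let $\zeta$ be the vector of expected order statistics of $g$. The map $\Pi$ commutes with permutations. Comparing $\zeta$ with the vector obtained by exchanging two of its coordinates gives $|(\Pi\zeta)_i-(\Pi\zeta)_j|\le|\zeta_i-\zeta_j|$. So $\Pi\zeta=F(\zeta)$ for some 1-Lipschitz $F:\mathbb R\to\mathbb R$. If $\tilde\zeta$ is $\zeta$ arranged in the order of $g$, then $\|\Pi g-F(g)\|\le2\|g-\tilde\zeta\|$. As $\xi(g)$ is the best coordinatewise approximation to $\Pi g$,

$$r\le4\sum_i\operatorname{Var}g_{(i)}\le C\log\log n. \tag{5.12}$$

For the last step, the sum is at most $n$ times the expected squared Wasserstein distance between the empirical distribution of $g$ and $N(0,1)$. That expectation is $O(n^{-1}\log\log n)$ by Bobkov and Ledoux (2019, Corollary 6.14). This proves (3.2).

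For the second bound, we first show that, with the maximum taken over all rearrangements $\tilde v$ of $v$,

$$E\max_{\tilde v}g'\tilde v\ge c\sqrt{\log n}\,\|v\|,\qquad v\in\mathcal H. \tag{5.13}$$

Take $v$ nondecreasing, so that the left side is $\zeta'v$. Then $v$ is a nonnegative combination of $v^{(1)},\dots,v^{(n-1)}$, where $v^{(k)}$ is the centered indicator of the last $k$ coordinates. By the triangle inequality it suffices to treat $v^{(k)}$, and by symmetry we may take $k\le n/2$. Now $\zeta'v^{(k)}$ is the expected sum of the $k$ largest $g_i$. Splitting the coordinates into $k$ blocks shows that it is at least $ck\sqrt{\log(n/k)}$. Since $k\log(n/k)\ge c\log n$ and $\|v^{(k)}\|\le\sqrt k$, (5.13) follows.

If $a\mathbf e+v\in K$ is a unit vector, then $\|\Pi g\|\ge a\,g'\mathbf e+\max_{\tilde v}g'\tilde v$. Taking expectations gives $\|v\|^2\le C\delta/\log n$. So the component of $\Pi g$ in $\mathcal H$ has mean square at most $C\delta^2/\log n$, while $\operatorname{Var}(\mathbf e'\Pi g)\le1$. Thus

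$$r\le E\|\Pi g-E\Pi g\|^2\le1+C\delta^2/\log n.$$

The polar cone has the same $r$, so $r\le1+Cq^2/\log n$. Use this when $q\le\sqrt{\log n}$, and (5.12) otherwise. We conclude that $r=o(q)$ whenever $q\to\infty$.

In that case (5.3), (5.10) and (5.11) give $\nu^2\asymp\tau^2\asymp q$ and

$$\rho(K)^2=\frac{A^2}{2\sigma^2B}+o(1)\ge\frac8{\pi^2}+o(1).$$

Finally, suppose that $\sigma^2=q/n\to0$. Hölder's inequality, applied to $f$ or to $1-f$, gives $|f_k|\le(2\sigma^2)^{3/4}\{Eh_k(Z)^4\}^{1/4}$ for $k\ge1$. So $f_k^2/\sigma^2\to0$ for each $k\ge1$. Hence $A/\sigma^2\to1$, $B/\sigma^2\to1/2$ and $\rho(K)\to1$. $\square$

**Proposition 3.** *If $K\subset K'$ are closed convex cones, then*

$$E\|\Pi_Kg-\Pi_{K'}g\|^2\le\delta(K')-\delta(K).$$

*For any two sequences of closed convex cones, nested or not, for which the left side is $o(q(K))$, the respective values of $q$, $\nu^2$ and $\tau^2$ differ by $o(q(K))$.*

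*Proof.* Since $\Pi_Kg\in K'$,

$$\|g-\Pi_Kg\|^2\ge\|g-\Pi_{K'}g\|^2+\|\Pi_{K'}g-\Pi_Kg\|^2.$$

Taking expectations proves the first claim. For the second, pass to polars if necessary, so that $\delta(K)\le2q(K)$. The quantities $\sqrt\delta$ and $\nu$ are 1-Lipschitz functions of $\Pi_Kg$ in $L^2$. By the Poincaré inequality, $(\operatorname{Var}\|\Pi_Kg\|^2)^{1/2}$ is 2-Lipschitz. For $K$, all three are $O(\sqrt{q(K)})$. The claim follows from (5.1). $\square$

*Proof of Theorem 1.* Let $\mathcal L\subset\mathcal H$ be the column space of $Y$, and put $u=T^{-1/2}Y(Y'Y)^{-1}m$. Then $u$ is a unit vector in $\mathcal L$, and $m't=\sqrt T\,u'Yt$. So (2.2) holds if and only if $T>\Theta$, where

$$\Theta^{1/2}=\min\{\gamma(v):\ v\in\mathcal L,\ u'v=1\}. \tag{5.14}$$

Under (C.1), $Y$ is independent of $m$, and its law is invariant under orthogonal maps of $\mathcal H$. These maps leave $T$ unchanged and act transitively on the pairs $(u,\mathcal L)$. Hence $(u,\mathcal L)$ is uniformly distributed and independent of $T$.

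The statistic $T$ has the law of $T_\Delta=\chi^2_p(\Delta)/\chi^2_{n-p}$, with independent numerator and denominator. This family has monotone likelihood ratio in $\Delta$. So $\beta_\gamma(\Delta)=P(T_\Delta>\Theta)$ is nondecreasing, and the Neyman–Pearson lemma gives $\beta_\gamma\le\beta_H$ under (C.2). $\square$

*Proof of Theorem 2.* It suffices to show that, for any sequence of dimensions and tests,

$$\liminf_{n\to\infty}\ \inf_\Delta\{\beta_\gamma(\Delta)-\beta_H(\rho_*\Delta)\}\ge0.$$

Passing to subsequences leaves two cases.

*Case 1: $\min(p,n-p)\to\infty$.* Let $K=K_\gamma$, and let $K_s$ be the cone of the scale $e^{-s}\gamma$, with parameters $\delta_s,\tau_s,\nu_s$. Under $H_0$, the column space $L$ of the data matrix is uniformly distributed. It meets $K_s$ nontrivially exactly when $T\ge e^{-2s}\Theta$. By (5.2),

$$P(V_{K_s}>n-p)\le P(\log\Theta-\log T_0\le2s)\le P(V_{K_s}\ge n-p). \tag{5.15}$$

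At $s=0$ the middle term is $\alpha$. Chebyshev's inequality and (5.1) then give

$$\delta=n-p+O(\sqrt q),\qquad q\sim p(n-p)/n\to\infty. \tag{5.16}$$

By Proposition 2, $\tau^2\asymp q$. The central limit theorem for $V_K$ now yields $(\delta-n+p)/\tau\to-z_\alpha$.

Next we differentiate $\delta_s$. We have $K_s=D_sK$, where $D_s(a\mathbf e+v)=e^{-s}a\mathbf e+v$. Thus

$$\|\Pi_{K_s}g\|^2=\max_{y\in K}\{2g'D_sy-\|D_sy\|^2\}.$$

The maximizer is unique and locally bounded in $s$. By the envelope theorem, the derivative in $s$ is $-2(\mathbf e'\Pi_{K_s}g)(\mathbf e'\Pi_{K_s^\circ}g)$, which is at most $\|g\|^2$ in absolute value. The two factors in parentheses have opposite means, of absolute value $\nu_s$, and variances at most $1$. Therefore

$$\Big|\frac{d\delta_s}{ds}-2\nu_s^2\Big|\le2. \tag{5.17}$$

Let $s=O(q^{-1/2})$. Since $\nu_s^2\le q(K_s)\le q+|\delta_s-\delta|$, Gronwall's inequality gives $\delta_s-\delta=O(\sqrt q)$. The cones are nested, so Proposition 3 gives $\nu_s^2=\nu^2+o(q)$ and $\tau_s^2=\tau^2+o(q)$, uniformly over such $s$. Hence

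$$\delta_s=\delta+2s\nu^2+o(\sqrt q).$$

Put $2s=y\sqrt{2/q}$ in (5.15) and apply the central limit theorem to $V_{K_s}$. For bounded $y$, this gives

$$P\big(\sqrt{q/2}\,(\log\Theta-\log T_0)\le y\big)=\Phi(\rho(K)y-z_\alpha)+o(1). \tag{5.18}$$

Now couple $T_\Delta$ and $T_0$, independently of $\Theta$, so that

$$\frac{T_\Delta}{T_0}=1+\frac{\Delta+2\sqrt\Delta\,Z_1}{Z_1^2+\dots+Z_p^2},$$

with independent standard normal $Z_j$. If $\tilde\Delta$ is bounded, then $\Delta/p=O(q^{-1/2})$ and $\sqrt\Delta/p=o(q^{-1/2})$. Thus

$$\sqrt{q/2}\,\log(T_\Delta/T_0)=\tilde\Delta+o_p(1).$$

With (5.18), this proves (3.1) for bounded $\tilde\Delta$. It extends uniformly to all $\Delta$, because $\beta_\gamma$ is nondecreasing and $\rho(K)$ is bounded away from zero.

The ordinary central limit theorem gives $\sqrt{q/2}\,\log\{(n-p)T_0/p\}\to^dN(0,1)$. The same coupling then shows that, uniformly in $\Delta$,

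$$\beta_H(\Delta)=\Phi(\tilde\Delta-z_\alpha)+o(1). \tag{5.19}$$

Since $\liminf\rho(K)\ge\rho_*$ by Proposition 2, Case 1 is complete.

*Case 2: $p$ or $n-p$ is constant.* We show that $\Theta$, divided by a suitable constant, tends to $1$ in probability.

For constant $p$, we follow Milman's (1971) argument for Dvoretzky's theorem. The scale $\gamma$ is the support function of a compact, permutation invariant subset of $\mathcal H$. Let $R$ be the largest norm of a point in that set, so that $\gamma$ is $R$-Lipschitz. Let $g_{\mathcal H}$ be standard normal in $\mathcal H$, and put $M=E\gamma(g_{\mathcal H})$. By (5.13), $M\ge cR\sqrt{\log n}$, whereas $\operatorname{Var}\gamma(g_{\mathcal H})\le R^2$.

Let $G$ have $p$ independent columns distributed as $g_{\mathcal H}$. For each $t\in\mathbb R^p$, both $\gamma(Gt)/M$ and $\|Gt\|/\sqrt n$ tend to $\|t\|$ in probability. By convexity, the convergence is uniform on the unit sphere. The column space of $G$ has the law of $\mathcal L$. So $\gamma(v)=(1+o_p(1))M\|v\|/\sqrt n$ uniformly on $\mathcal L$, and (5.14) gives $n\Theta/M^2\to_p1$.

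For constant $n-p$, use the dual convex scale $\gamma^\circ(y)=\max_{v\ne0}y'v/\gamma(v)$. By the Hahn–Banach theorem,

$$\Theta^{-1/2}=\max_{0\ne v\in\mathcal L}\frac{u'v}{\gamma(v)}=\min\{\gamma^\circ(y):\ y\in\mathcal L',\ u'y=1\},$$

where $\mathcal L'=\mathbb Ru\oplus(\mathcal H\cap\mathcal L^\perp)$. The pair $(u,\mathcal L')$ is uniformly distributed, with $\dim\mathcal L'=n-p$. The preceding argument therefore applies to $1/\Theta$.

Let $t_n$ be the critical value of Hotelling's test. Then $T_0/t_n$ converges in law to a multiple of $\chi_p^2$ or of $1/\chi^2_{n-p}$. Both tests have size $\alpha$, so $\Theta/t_n\to_p1$. For any sequence $\Delta_n$, there is a subsequence along which $T_{\Delta_n}/t_n$ either tends to infinity in probability or has a continuous limit law. Hence

$$\sup_\Delta|\beta_\gamma(\Delta)-\beta_H(\Delta)|\to0. \tag{5.20}$$

As $\beta_H$ is nondecreasing, the theorem follows. $\square$

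*Proof of Theorem 3.* Part (i) follows from (5.20) in Case 2. In Case 1 it follows from (3.1), (5.16), (5.19) and the last claim of Proposition 2.

For the other parts, let $K$ be the cone of $\gamma_{\lambda,x}$. Let $y=a\mathbf e+v$, with $v\in\mathcal H$ and all $y_i>-1$. Summing the inequalities $\log w_i+\log(1+y_i)\le w_i(1+y_i)-1$ gives

$$\Lambda(v)\le\sqrt n\,a-\sum_i\log(1+y_i)+\frac n{4\lambda}\|v\|^2.$$

Taking $s=1$ in (2.4), we conclude that

$$\sum_i\log(1+y_i)-\frac n{4\lambda}\|v\|^2\ge x\quad\Longrightarrow\quad y\in K. \tag{5.21}$$

We also use the bound $\|\Pi_Kg\|\ge g'y/\|y\|$ for nonzero $y\in K$.

(ii) By (i), we may assume that $p/n$ has a limit in $(0,1)$. Put $k_n=\sqrt{x/\lambda}$. By (2.5), $K$ lies in the circular cone $K'$ of the scale $k_n\|v\|$. Since $\|\Pi_{K'}g\|\le|g'\mathbf e|+\|g\|/\sqrt{1+k_n^2}$,

$$\delta(K)\le\delta(K')\le\frac n{1+k_n^2}+O(\sqrt n).$$

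By (5.16), $k_n$ is bounded, and we may assume $k_n\to k_0$.

Fix $k>k_0$. Let $F$ be the identity truncated at a large symmetric level and rescaled so that $EF(Z)^2=1$. Put $y_i=(2\lambda k/n)(k+F(g_i))$. Because $\lambda=o(n)$, we have $\max_i|y_i|\to0$ and $\sum_iy_i^2=o(\lambda)$. The left side of the inequality in (5.21) is then $\lambda k^2(1+o_p(1))$. So $y\in K$ with probability tending to one, and

$$\liminf\frac{\delta(K)}n\ge\frac{(EZF(Z))^2}{1+k^2}.$$

Removing the truncation and letting $k\downarrow k_0$ gives $\delta(K')-\delta(K)=o(n)$.

The cone $K_H$ of Hotelling's test of size $\alpha$ is nested with $K'$, and both have $\delta=n-p+o(n)$. By Propositions 2 and 3, $\rho(K)-\rho(K_H)\to0$. Now apply (3.1) to both tests.

(iii) We first show that $x/n\to\infty$. Suppose instead that $x\le x_0n$ along a subsequence. Choose $t>0$ so small that $F(z)=\max(z,-t)$ satisfies

$$E\log\{1+F(Z)/(2t)\}>x_0.$$

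Because $\lambda/n\to\infty$, (5.21) shows that $F(g)/(2t)\in K$ with probability tending to one. Now $EZF(Z)=\Phi(t)$ and $F(z)^2\le zF(z)$. Along the subsequence, therefore,

$$\liminf\frac{\delta(K)}n\ge\frac{(EZF(Z))^2}{EF(Z)^2}\ge\Phi(t)>\frac12.$$

This contradicts (5.16).

Let $K'$ now be the cone of the scale $(1-e^{-x/n})\gamma_0$. It contains the orthant $K_{\gamma_0}$, and it contains $K$ by (2.5). Since $x/n\to\infty$, (5.17) applied to $\gamma_0$ gives $\delta(K')=n/2+o(n)$. Also $\delta(K)=n/2+o(n)$ by (5.16), and $\delta(K_{\gamma_0})=n/2$. Proposition 3 yields

$$E\|\Pi_Kg-\Pi_{K_{\gamma_0}}g\|^2=o(n),\qquad \rho(K)\to\rho_* .$$

The convergence in (iii) and the sharpness of the constant now follow from (3.1) and (5.19). $\square$
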